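# SubCenter: Estimation and Community Detection for Stochastic Block Models with a Majority of Outliers, and a Conditional Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust algorithms for the Stochastic Block Model (SBM) usually require that few nodes be corrupted. We study graphs on $n$ nodes in which only $k$ unknown inliers follow the model, with edge probabilities at most $d/k$, while an adversary controls every other pair. For a fixed number of communities, we give a polynomial-time algorithm, SubCenter, that consistently estimates the connection probabilities among the inliers whenever $n/k=o(\sqrt{d/\log^3 n})$. We then show that the exponent $1/2$ of $d$ cannot be improved in polynomial time, assuming that planted independent sets are hard to find below the spectral threshold. This holds already for detecting two balanced communities with polynomially growing degrees and known edge probabilities in a fixed ratio. With unlimited computation, the exponent is $1$. For dense graphs the assumption is the planted clique conjecture, and the problem needs about $n^{1/2}$ inliers statistically but about $n^{2/3}$ in polynomial time.

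## 1 INTRODUCTION

The Stochastic Block Model (Holland et al., 1983) describes a network by giving each node one of $K$ labels and joining two nodes with a probability determined by their labels. Observed networks seldom follow this description everywhere. A weaker assumption is that it holds on some induced subgraph, whose nodes are called inliers.

Martins Bianco et al. (2025) build an algorithm on this assumption. Their method, SubSearch, uses simulated annealing to look for a large subgraph that is close to a block matrix in spectral norm. Its error bound depends on the overlap between the subgraph found and the true communities. No running-time guarantee is given for finding a good subgraph, and the dependence on the outlier fraction $\gamma<1/2$ remains implicit.

We ask how many outliers an efficient algorithm can tolerate. One half looks like a natural limit, since the adversary can then add a second sample, from a different SBM, next to the first. However, these two explanations concern different pairs of nodes, and one matrix can be correct for both. We therefore require a single estimate that is accurate on the inliers, whichever nodes they turn out to be. This is the relevant guarantee when a network is flooded with fake accounts and only the answers given to real users matter.

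Let $d$ be the scale of the degrees among the inliers. Up to logarithmic factors, we show that the inliers may be outnumbered by $\sqrt d$ to one in polynomial time, and by $d$ to one with unlimited time. Under a planted-problem assumption, this gap cannot be closed. The outliers are its only cause: without them, spectral methods suffice at these degrees.

**Our Contributions**

- We give an algorithm that aggregates all subgraphs with a small spectral residual. It runs in polynomial time for fixed $K$, and its error bound is explicit in $\gamma$ for every $\gamma<1$ (Theorem 3.1). It needs no balance or separation of the communities, and it applies to every probability matrix of rank at most $K$.
- We reduce the recovery of a planted independent set to robust detection of two communities (Theorem 3.3).
- As a benchmark, we bound what is possible without a time limit (Proposition 3.5). In particular, our algorithm is minimax optimal over matrices of rank at most $K$, for $K\ge2$, when $\gamma$ is bounded away from one.
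- Our main conclusion is the resulting phase diagram, with an easy, a conditionally hard and an impossible region (Corollary 3.6).

### 1.1 Related Work

Estimation under node corruptions was introduced for one community by Acharya et al. (2022). Chen et al. (2025) treat that case efficiently for all $\gamma<1/2$. For balanced SBMs, Chen et al. (2024, Theorem 1.5) efficiently obtain a relative squared error $O(K/d+\gamma)$ over all pairs, which does not vanish at fixed $\gamma$. Robust community recovery is studied by Cai and Li (2015), Liu and Moitra (2022), Ding et al. (2023, 2025) and Hopkins et al. (2026). These works assume a small fraction of corruptions, and several of them obtain sharp constants that we do not pursue.

The closest results with a majority of outliers concern the semirandom model of Feige and Kilian (2001). There, edges leaving the planted set are random and can at most be deleted. Charikar et al. (2017) recover planted communities when these edges are random, including cliques of size about $n^{2/3}$. Steinhardt (2017) showed that the statistical threshold for cliques is about $\sqrt n$, and asked whether it can be reached efficiently. Buhai et al. (2023) and Błasiok et al. (2024) essentially reached it. In our problem the edges leaving the inliers are arbitrary, and the task is to describe the inliers without locating them. The exponent $2/3$ then turns out to be optimal under the planted clique conjecture.

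Several ideas are borrowed. Accuracy on many overlapping subsets at once is the goal of multi-group learning (Rothblum and Yona, 2021; Tosh and Hsu, 2022). Sum-of-squares relaxations over candidate inlier sets appear in list-decodable learning (Karmalkar et al., 2019; Raghavendra and Yau, 2020). Chen et al. (2024) pass from spectral to Frobenius bounds within sum-of-squares for balanced partitions. Our grid construction is related to that of Steinhardt (2017), and our exhaustive estimator uses pairwise tests in the manner of Birgé (2006). Reductions from planted clique to statistical problems were developed by Berthet and Rigollet (2013), and extended to robust problems by Brennan and Bresler (2020).

## 2 SETUP

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{\rm HS}$ for the Frobenius norm. The restriction of a matrix $M$ to $I\times I$ is $M_I$. The letters $c,C$ denote positive absolute constants whose values may change. Throughout, $2\le k\le n$, $K\le n$ and $0<\rho\le1$. We set
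$$d=k\rho,\qquad \gamma=1-k/n,\qquad \lambda=\log(en).$$

**Graphs.** Given a symmetric $Q\in[0,\rho]^{n\times n}$, let $A^0$ be the adjacency matrix of a simple graph whose edges appear independently with probabilities $Q_{ij}$. The class $\mathcal B_K$ consists of the SBM matrices $Q_{ij}=\Gamma_{z_iz_j}$, with arbitrary labels $z\in[K]^n$. It is contained in the class $\mathcal R_K$ of matrices $Q$ of rank at most $K$, which also includes degree-corrected and mixed-membership models.

**Adversaries.** An adversary knows $Q$ and $A^0$. It chooses a set $F$ of $k$ inliers and any simple graph $A$ with $A_F=A^0_F$. We call it an *insertion adversary* if it chooses $F$ independently of $A^0$. An insertion adversary may still read $A^0_F$ before choosing the other edges.

**Problem Statement.** An estimator receives $A,k,K,\rho$ and returns a matrix $\hat Q$. Its error is
$$\mathcal E=\frac1{k^2\rho^2}\sum_{i,j\in F,\ i\ne j}(\hat Q_{ij}-Q_{ij})^2 .$$
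In an SBM, a small error means that most pairs of inliers are told their own connectivity parameter $\Gamma_{z_iz_j}$.

In the *two-community problem*, $K=2$ and $Q_{ij}$ equals $p$ within communities and $q$ across them. The values $p\ne q$ are known, and $\rho=\max(p,q)$. A *classifier* answers "same" or "different" for every pair of nodes. Its error is the expected fraction of inlier pairs with a wrong answer. One uniformly random trusted inlier turns these answers into labels for the other inliers, with the same expected error.

Rounding $\hat Q_{ij}$ to the nearer of $p$ and $q$ gives a classifier with error at most
$$8\rho^2\,\mathbb E[\mathcal E]/(p-q)^2. \tag{1}$$
We call a classifier *accurate* if its error is at most $1/64$ against every insertion adversary whose inliers contain $k/2$ nodes of each community.

## 3 MAIN RESULTS

All proofs are in the supplementary material.

### 3.1 Error Bound

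Let $\Lambda=\min\{n/k,\lambda^3\}$. If only insertion adversaries are allowed, let $\Lambda=1$ instead.

**Theorem 3.1.** *SubCenter runs in time $n^{O(K)}$. For every $Q\in\mathcal R_K$ and every adversary,*
$$\mathbb E[\mathcal E]\le C\left(\frac{K\Lambda}{d}+\frac nk\sqrt{\frac{\gamma K\Lambda}{d}}\right).$$
*For $Q\in\mathcal B_K$, a variant runs in time $n^{O(1)}$, with an exponent independent of $K$, and satisfies this bound with $K^2$ in place of $K$.*

The error tends to zero as soon as $n/k=o(\sqrt{d/(K\Lambda)})$. When $\gamma$ is bounded away from one, the bound is $O(K/d+\sqrt{\gamma K/d})$, with no logarithmic factor.

### 3.2 SubCenter: Aggregating the Subgraphs That Fit

Set $\tau^2=C_0d\Lambda$ and $k_0=k(1-C_0\Lambda/d)$, where $C_0$ is the absolute constant of Lemma A.1. A *fit* consists of a vector $w\in\{0,1\}^n$ with at least $k_0$ ones and a symmetric matrix $M\in[0,\rho]^{n\times n}$ of rank at most $K$. With $D=\operatorname{diag}(w)$, we require
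$$M=DMD,\qquad \|R\|\le\tau,\quad\text{where } R=DAD-M .$$
The quantity $\|R\|$ plays the role of the SubSearch cost. Two fits nearly agree on their common nodes, because their difference there has rank at most $2K$ and norm at most $2\tau$. We seek a matrix that is close to every fit on that fit's own nodes.

To compute one, we relax the set of fits. Treat the entries of $w$ and $M$ as variables, subject to the equations $w_i^2=w_i$, $M=DMD$, and the vanishing of all minors of $M$ of order $K+1$. For a linear functional $\mathsf L$ on polynomials of degree at most $24K$, put
$$X_{ij}=\mathsf L(w_iw_j),\qquad Y_{ij}=\mathsf L(M_{ij}),\qquad S_{ij}=\mathsf L(M_{ij}^2).$$
Call $\mathsf L$ *feasible* if the following hold whenever the degrees permit:

1. $\mathsf L(1)=1$, every monomial has a value in $[-1,1]$, and $\mathsf L$ vanishes on multiples of the equations.
2. $\mathsf L\|u\|^2\ge0$ and $\mathsf L\|Ru\|^2\le\tau^2\,\mathsf L\|u\|^2$ for every vector $u$ of polynomials.
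3. Entrywise, $X\le1$, $0\le Y\le\rho X$ and $S\le\rho^2X$. Moreover, $\sum_{ij}X_{ij}\ge k_0^2$.

These are semidefinite constraints on $\mathsf L$, and evaluation at any fit satisfies them.

> **Algorithm 1: SubCenter**
>
> **Require:** $A,k,K,\rho$.
>
> 1. If $d<2C_0\Lambda$, or no functional is feasible, return $0$.
> 2. Otherwise, return a symmetric $P\in[0,\rho]^{n\times n}$ minimizing
> $$\max_{\mathsf L\text{ feasible}}\ \sum_{i,j}\left(X_{ij}P_{ij}^2-2Y_{ij}P_{ij}+S_{ij}\right).$$

For the SBM variant, the variables are an $n\times K$ matrix $Z$ and a symmetric $K\times K$ matrix $\Gamma$. The equations are $Z_{ia}Z_{ib}=\mathbf 1_{a=b}Z_{ia}$. We put $w=Z\mathbf 1$ and $M=Z\Gamma Z^t$, and use degree $24$.

The main step of the analysis shows that pairwise agreement survives the relaxation.

**Proposition 3.2.** *Every feasible functional satisfies $\sum_{ij}(X_{ij}S_{ij}-Y_{ij}^2)\le32K\tau^2$. In the SBM variant, the bound is $16K^2\tau^2$.*

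### 3.3 A Computational Limit

In the planted independent set model $\mathrm{PIS}(h,s,\theta)$, a set $\Sigma\subset[h]$ of size $s$ is drawn uniformly. Each pair not contained in $\Sigma$ then becomes an edge independently with probability $\theta$.

**Theorem 3.3.** *Let $p\ne q$ lie in $[0,1/2]$, let $4$ divide $k$, and suppose we have an accurate classifier for $(n,k,p,q)$. Assume that, for a sufficiently large absolute constant $C$,*
$$\theta\ge\max(p,q),\qquad h\ge Ck\log h,\qquad C\max\left\{\frac kn,\frac{\log h}k\right\}\le\frac sh\le\frac14 .$$
*Then an algorithm running in time $\mathrm{poly}(n,h)$, with calls to the classifier, recovers $\Sigma$ from a sample of $\mathrm{PIS}(h,s,\theta)$ up to one missing and one extra node. It succeeds with probability at least $1-2/h$.*

The idea is to replace each node of a random graph of size $k$ and degree $d$ by $n/k$ twins. One twin of each unplanted node gives an exact sample of a random graph. All the twins of an independent set of size $k^2/n$ give an exact sample with a different edge probability. An algorithm that is correct on both reveals the independent set. Known efficient methods need that set to have size at least about $k/\sqrt d$, which corresponds to $n/k\lesssim\sqrt d$.

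**Conjecture 3.4.** *Fix $\alpha\in(0,1]$ and $0<\sigma<1-\alpha/2$. Let $s=\lceil h^\sigma\rceil$, and let $\theta\le1/2$ satisfy $h\theta=h^{\alpha+o(1)}$. No randomized polynomial-time algorithm recovers $\Sigma$ from $\mathrm{PIS}(h,s,\theta)$ with probability tending to one.*

For $\theta=1/2$, this is the search version of the planted clique conjecture, after taking complements. For $\alpha<1$ it is a separate assumption, analogous to the recovery conjecture for planted dense subgraphs (Chen and Xu, 2016). The scale $\sqrt{h/\theta}$ is attained by Alon et al. (1998) and Coja-Oghlan (2003). Jones et al. (2021) prove sum-of-squares lower bounds for the related certification problem at this scale, up to logarithmic factors.

### 3.4 The Three Regimes

We first record what can be done without a time limit.

**Proposition 3.5.**

*(a) Some estimator satisfies $\mathbb E[\mathcal E]\le C\sqrt{Kn\lambda/(kd)}$ for every $Q\in\mathcal B_K$ and every adversary.*

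*(b) Let $p\neq q$ lie in $[0,1/2]$, and let $k\ge12$ be divisible by $4$. If $n\ge(4d+5)k$, no classifier is accurate.*

*(c) For $K\ge2$ and every estimator, some $Q\in\mathcal R_K$ and some insertion adversary give*
$$\mathbb E[\mathcal E]\ge c\min\left\{1,\ \frac Kd+\sqrt{\frac{K\gamma n}{kd}}\right\}.$$
*For $K=2$, the matrix can be taken in $\mathcal B_3$.*

By (c), SubCenter attains the minimax rate over $\mathcal R_K$, for $K\ge 2$, when $\gamma$ is bounded away from one. The same holds over $\mathcal B_K$ for fixed $K\ge3$.

**Corollary 3.6.** *Fix $\alpha\in(0,1]$, $\beta>0$ and distinct $a,b\in[0,1/2]$. Consider the two-community problem with*
$$p=ak^{\alpha-1},\qquad q=bk^{\alpha-1},\qquad n=\lceil kd^\beta\rceil,$$
*as $k\to\infty$ through multiples of $4$.*

1. *If $\beta<1/2$, a polynomial-time classifier has vanishing error against every adversary.*
2. *If $1/2<\beta<1$, some classifier has vanishing error against every adversary. Under Conjecture 3.4, no polynomial-time classifier is accurate for all large $k$.*
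3. *If $\beta>1$, no classifier is accurate for large $k$.*

*The same three regimes hold for achieving $\mathbb E[\mathcal E]\to0$. For $\alpha=1$, the hardness statement uses only the planted clique conjecture, and the two boundaries are at $k\asymp n^{2/3}$ and $k\asymp n^{1/2}$.*

## 4 CONCLUSION

The spectral criterion behind subgraph search remains useful far beyond $\gamma=1/2$, provided that all the subgraphs satisfying it are aggregated. Under Conjecture 3.4, no efficient criterion improves the exponent of the number of outliers tolerated.

SubCenter has a large polynomial running time, and we report no experiments. We have not determined the logarithmic factors at the computational threshold, the best efficient error rate when $1\ll n/k\ll\sqrt d$, or the threshold when $p/q\to1$.

## References

Acharya, J., Jain, A., Kamath, G., Suresh, A. T., and Zhang, H. (2022). Robust estimation for random graphs. *COLT*.

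Alon, N., Krivelevich, M., and Sudakov, B. (1998). Finding a large hidden clique in a random graph. *Random Structures & Algorithms*.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Bilu, Y. and Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*

Błasiok, J., Buhai, R.-D., Kothari, P. K., and Steurer, D. (2024). Semirandom planted clique and the restricted isometry property. *FOCS*.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*.

Buhai, R.-D., Kothari, P. K., and Steurer, D. (2023). Algorithms approaching the threshold for semi-random planted clique. *STOC*.

Cai, T. T. and Li, X. (2015). Robust and computationally feasible community detection in the presence of arbitrary outlier nodes. *Annals of Statistics*.

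Charikar, M., Steinhardt, J., and Valiant, G. (2017). Learning from untrusted data. *STOC*.

Chen, H., Ding, J., d'Orsi, T., Hua, Y., Liu, C.-H., and Steurer, D. (2024). Private graphon estimation via sum-of-squares. arXiv:2403.12213.

Chen, H., Ding, J., Hua, Y., and Tiegel, S. (2025). Improved robust estimation for Erdős–Rényi graphs: the sparse regime and optimal breakdown point. arXiv:2503.03923.

Chen, Y. and Xu, J. (2016). Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *JMLR*.

Coja-Oghlan, A. (2003). Finding large independent sets in polynomial expected time. *STACS*.

Ding, J., d'Orsi, T., Hua, Y., and Steurer, D. (2023). Reaching Kesten–Stigum threshold in the stochastic block model under node corruptions. *COLT*.

Ding, J., Hua, Y., Lindberg, K., Steurer, D., and Storozhenko, A. (2025). Rate-optimal community detection near the KS threshold via node-robust algorithms. arXiv:2511.16613.

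Feige, U. and Kilian, J. (2001). Heuristics for semirandom graph problems. *J. Comput. System Sci.*

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Holland, P. W., Laskey, K. B., and Leinhardt, S. (1983). Stochastic blockmodels: first steps. *Social Networks*.

Hopkins, S. B., Hua, Y., Mohanty, S., Rajaraman, A., and Steurer, D. (2026). Optimal robust community detection. arXiv:2611.25157.

Jones, C., Potechin, A., Rajendran, G., Tulsiani, M., and Xu, J. (2021). Sum-of-squares lower bounds for sparse independent set. *FOCS*.

Karmalkar, S., Klivans, A., and Kothari, P. K. (2019). List-decodable linear regression. *NeurIPS*.

Le, C. M., Levina, E., and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures & Algorithms*.

Liu, A. and Moitra, A. (2022). Minimax rates for robust community detection. *FOCS*.

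Martins Bianco, L., Keribin, C., and Naulet, Z. (2025). SubSearch: robust estimation and outlier detection for stochastic block models via subgraph search. *AISTATS*.

Raghavendra, P. and Yau, M. (2020). List decodable learning via sum of squares. *SODA*.

Rothblum, G. N. and Yona, G. (2021). Multi-group agnostic PAC learnability. *ICML*.

Steinhardt, J. (2017). Does robustness imply tractability? A lower bound for planted clique in the semi-random model. arXiv:1704.05120.

Tosh, C. and Hsu, D. (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*.

# Supplementary Material

## A PROOF OF THEOREM 3.1

### A.1 The Inliers Contain a Fit

**Lemma A.1.** *There is an absolute constant $C_0\ge1$ with the following property. If $d\ge1$, then with probability at least $1-2/k$ some $F_0\subseteq F$ satisfies $|F_0|\ge k_0$ and $\|(A-Q)_{F_0}\|\le\tau$.*

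*Proof.* Let $W=A^0-\mathbb EA^0$. Since $\|Q-\mathbb EA^0\|\le\rho\le\sqrt d$, it suffices to bound $\|W_{F_0}\|$.

*The cases $\Lambda=1$ and $\Lambda=n/k$.* We use the following consequence of Le et al. (2017, Theorem 2.1). Let a graph $G$ on $N$ nodes have independent edges of probability at most $\rho$. With probability at least $1-1/N$, deleting all edges at any set of at most $10/\rho$ nodes leaves an adjacency matrix $G'$ with
$$\|G'-\mathbb EG\|\le C\left(\sqrt{N\rho}+\sqrt{\text{maximum degree of }G'}\right).$$

Any $u=\lceil10/\rho\rceil$ nodes of degree above $20N\rho$ touch at least $10N\rho u\ge100N$ edges. For a fixed set of $u$ nodes the expected number is at most $N\rho u$, so this has probability at most $(e/10)^{100N}$. By a union bound, at most $10/\rho=10k/d$ nodes have such a degree, except with probability $e^{-N}$.

Remove these nodes. For an insertion adversary, apply this to $G=A^0_F$. For a general adversary, apply it to $G=A^0$ and restrict to $F$, noting that $n\rho=dn/k$.

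*The case $\Lambda=\lambda^3$.* We use a discrepancy argument in the style of Bilu and Linial (2006). There are at most $n^{2v}$ pairs of nonempty sets with $|U|\le|V|=v$. By Bernstein's inequality, with probability at least $1-1/n$ all such pairs satisfy
$$|\mathbf 1_U^tW\mathbf 1_V|\le C\left(|V|\sqrt{\rho|U|\lambda}+|V|\lambda\right). \tag{2}$$
Let $U_0$ be the set of nodes of $F$ with more than $3d$ neighbors in $F$. Applying (2) to $(U_0,F)$ gives
$$2d|U_0|\le C\left(\sqrt{d|U_0|k\lambda}+k\lambda\right),$$
so $|U_0|\le Ck\lambda/d$. Put $F_0=F\setminus U_0$.

The rows of $W_{F_0}$ have $\ell_1$ norm at most $4d$. Hence, for $U,V\subseteq F_0$ with $|U|\le|V|$,
$$|\mathbf 1_U^tW\mathbf 1_V|\le C\sqrt{d\lambda|U||V|}+\min\{C|V|\lambda,\,4d|U|\}\le C\sqrt{d\lambda|U||V|}.$$
A nonnegative unit vector, sorted in decreasing order, can be written as $x=\sum_j(x_j-x_{j+1})\mathbf 1_{[j]}$. Its coefficients satisfy
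$$\sum_j(x_j-x_{j+1})\sqrt j=\sum_jx_j\left(\sqrt j-\sqrt{j-1}\right)\le\sqrt\lambda .$$
Splitting two arbitrary unit vectors into positive and negative parts gives $\|W_{F_0}\|\le C\sqrt{d\lambda^3}$. ∎

### A.2 From Pairwise Agreement to a Center

We write $e=(i,j)$ for an ordered pair of nodes.

**Lemma A.2.** *Let $\mathcal C$ be a nonempty compact convex set of triples $(X,Y,S)$ of symmetric matrices satisfying*
$$0\le X_e\le1,\qquad 0\le Y_e\le\rho X_e,\qquad 0\le S_e\le\rho^2X_e,\qquad Y_e^2\le X_eS_e .$$
*Put $v_e=S_e-Y_e^2/X_e$, with $v_e=0$ when $X_e=0$. Then $v_e\le\rho\sqrt{X_ev_e}$, and*
$$\min_P\max_{\mathcal C}\sum_e\left(X_eP_e^2-2Y_eP_e+S_e\right)=\max_{\mathcal C}\sum_ev_e,$$
*where $P$ ranges over the symmetric matrices in $[0,\rho]^{n\times n}$.*

*Proof.* The first claim follows from $0\le v_e\le\rho^2X_e$. The objective is convex in $P$ and linear in the triple, so the minimax theorem exchanges the two operations. For a fixed triple, the minimum is attained at $P_e=Y_e/X_e\in[0,\rho]$. Pairs with $X_e=0$ contribute zero. ∎

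### A.3 The Error Bound

Since $\mathcal E\le1$, we may assume $d\ge2C_0\Lambda$. The failure event of Lemma A.1 contributes at most $2/k\le2/d$ to the expected error, so we work outside it.

The triples of feasible functionals satisfy the assumptions of Lemma A.2. In particular, $Y_{ij}=\mathsf L(w_iw_jM_{ij})$, so $Y_e^2\le X_eS_e$ by the Cauchy–Schwarz inequality for $\mathsf L$. Proposition 3.2, proved in Section B, gives $\sum_eX_ev_e\le B:=32K\tau^2$. Therefore
$$\sum_ev_e\le\sum_eX_ev_e+\rho\sum_e(1-X_e)\sqrt{X_ev_e}\le B+\rho\sqrt{B\,(n^2-k_0^2)}. \tag{3}$$
The last step uses $\sum_e(1-X_e)^2\le\sum_e(1-X_e)\le n^2-k_0^2$.

Evaluation at $w=\mathbf 1_{F_0}$ and $M=DQD$ is feasible. For this functional, the objective of Algorithm 1 equals $\|(P-Q)_{F_0}\|_{\rm HS}^2$. Thus (3) bounds $\|(\hat Q-Q)_{F_0}\|^2_{\rm HS}$.

The pairs meeting $F\setminus F_0$ add at most $2C_0\Lambda/d$ to $\mathcal E$. Finally,
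$$n^2-k_0^2\le2\gamma n^2+2C_0k^2\Lambda/d .$$
Dividing (3) by $k^2\rho^2=d^2$ gives the stated bound. The SBM variant is identical, with $B=16K^2\tau^2$.

**Running time.** The feasible set is bounded and is described by semidefinite constraints of size $n^{O(K)}$. Relaxing each constraint by $\zeta$ gives it an interior whenever it is nonempty. The ellipsoid method (Grötschel et al., 1988) then solves the inner maximization, and hence the outer convex minimization, to accuracy $\zeta$ in time polynomial in $n^K$ and $\log(1/\zeta)$.

The proof in Section B adds $n^{O(K)}$ products of constraints, with coefficients of size $n^{O(K)}$. Taking $\zeta=n^{-CK}$ therefore changes the error bound by less than $1/n$. In the SBM variant, all these exponents are absolute constants. ∎

## B PROOF OF PROPOSITION 3.2

A real matrix of rank $r$ and norm at most one has squared Frobenius norm at most $r$. We need a proof of this fact, up to a constant, that uses only polynomial inequalities of degree $O(r)$.

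**Lemma B.1.** *Let $G$ be an $n\times n$ matrix of polynomials, let $r\ge1$, and let $\mathsf E$ be a linear functional with $\mathsf E(1)=1$. Assume the following for all expressions of degree at most $4r$ in the entries of $G$:*

- *$\mathsf E$ is nonnegative on squares;*
- *$\mathsf E\|Gu\|^2\le\mathsf E\|u\|^2$ for vectors $u$ of polynomials;*
- *$\mathsf E$ vanishes on multiples of the minors of $G$ of order $r+1$.*

*Then $\mathsf E\|G\|_{\rm HS}^2\le8r$.*

*Proof.* Let $G_1,\dots,G_n$ be the rows of $G$. Put $x=\|G\|_{\rm HS}^2$, $g_0=1$ and
$$g_j=\sum_{i_1,\dots,i_j}\|G_{i_1}\wedge\dots\wedge G_{i_j}\|^2,\qquad a_{j,l}=\mathsf E(g_jx^l)\quad\text{for } j+l\le2r .$$
The coordinates of these exterior products are minors of order $j$. Hence $a_{j,l}\ge0$, and $a_{j,l}=0$ for $j>r$.

For $\omega\in\bigwedge^j\mathbb R^n$ and a set $J$ of size $j-1$, define $\omega^J\in\mathbb R^n$ by $\omega^J_i=\langle\omega,e_J\wedge e_i\rangle$. We use the standard polynomial identities
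$$\|\omega\|^2\|v\|^2=\|\omega\wedge v\|^2+\sum_J\langle v,\omega^J\rangle^2,\qquad \sum_J\|\omega^J\|^2=j\|\omega\|^2 .$$
Sum the first over $v=G_i$ and over $\omega=G_{i_1}\wedge\dots\wedge G_{i_j}$. This gives
$$xg_j=g_{j+1}+\sum_{\omega,J}\|G\omega^J\|^2 .$$
Multiply by $x^l$, which is a sum of squares, and apply $\mathsf E$. For $j+l<2r$ we obtain
$$a_{j+1,l}\ \le\ a_{j,l+1}\ \le\ a_{j+1,l}+j\,a_{j,l}\ \le\ a_{j+1,l}+r\,a_{j,l}.$$
The lower bound implies $a_{j,0}\le\mathsf E(x^j)$. Iterating the upper bound $2r$ times then yields
$$\mathsf E(x^{2r})\le\sum_{j\le r}\binom{2r}jr^{2r-j}\,\mathsf E(x^j).$$
Equivalently, $\mathsf E\,\phi(x/r)\le0$, where $\phi(y)=y^{2r}-\sum_{j\le r}\binom{2r}jy^j$.

For $0\le y\le4$ we have $\phi(y)\ge-16^r$. For $y\ge4$ we have $\phi(y)\ge y^r(y^r-4^r)\ge16^r(y-4)/4$. So the polynomial $\phi(y)-16^r(y-8)/4$ is nonnegative on $[0,\infty)$.

Such a polynomial can be written as $\sigma_0(y)+y\sigma_1(y)$, where $\sigma_0,\sigma_1$ are sums of squares and both terms have degree at most $2r$. Since $x$ is itself a sum of squares, it follows that
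$$0\ge\mathsf E\,\phi(x/r)\ge16^r\left(\mathsf E(x)/r-8\right)/4 . \qquad ∎$$

*Proof of Proposition 3.2.* Take a second, primed copy of the variables, and let $\mathsf E=\mathsf L\otimes\mathsf L$. Kronecker products of positive semidefinite matrices are positive semidefinite. Therefore $\mathsf E$ satisfies condition 2 for both $R$ and $R'$, with $u$ depending on both sets of variables. It also vanishes on multiples of either set of equations.

Define
$$\Delta=D'MD'-DM'D=DR'D-D'RD' .$$
Expanding the squares gives
$$\mathsf E\|\Delta\|_{\rm HS}^2=2\sum_e\left(X_eS_e-Y_e^2\right). \tag{4}$$
Modulo the equations, $\|u\|^2-\|Du\|^2=\|(I-D)u\|^2$. Consequently,
$$\mathsf E\|DR'Du\|^2\le\mathsf E\|R'Du\|^2\le\tau^2\,\mathsf E\|Du\|^2\le\tau^2\,\mathsf E\|u\|^2 .$$
The same holds for $D'RD'$, so $\mathsf E\|\Delta u\|^2\le4\tau^2\,\mathsf E\|u\|^2$.

Expand a minor of $\Delta$ of order $2K+1$ as the determinant of a sum of two matrices. Every term contains a minor of $M$ or of $M'$ of order at least $K+1$. Hence $\mathsf E$ vanishes on its multiples.

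The entries of $\Delta$ have degree at most two in each set of variables, so all the expressions needed have degree at most $24K$ in each set. Lemma B.1, with $G=\Delta/(2\tau)$ and $r=2K$, gives $\mathsf E\|\Delta\|_{\rm HS}^2\le64K\tau^2$. Now use (4).

In the SBM variant, let $\Delta^{ab}$ be $\Delta$ with row $i$ multiplied by $Z_{ia}Z'_{ib}$. Modulo the equations,
$$\sum_{a,b}\|\Delta^{ab}u\|^2=\|\Delta u\|^2,\qquad \Delta^{ab}_{ij}=Z_{ia}Z'_{ib}\left(w'_j(\Gamma Z^t)_{aj}-w_j(\Gamma'Z'^t)_{bj}\right).$$
So each $\Delta^{ab}$ satisfies the same norm inequality as $\Delta$, and its minors of order two vanish. Its entries have degree at most four in each set of variables, so degree $24$ suffices.

Lemma B.1 with $r=1$ gives $\mathsf E\|\Delta^{ab}\|^2_{\rm HS}\le32\tau^2$. Summing over the $K^2$ pairs $(a,b)$ and using (4) completes the proof. ∎

## C PROOF OF THEOREM 3.3

All our lower bounds use the following observation. Suppose that a random graph $A$ has the law of the model on a fixed set $F$ of $k$ nodes. Then an insertion adversary can produce $A$, by drawing the other edges from their conditional law given $A_F$.

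### C.1 Using a Classifier on a Bipartite Graph

Let $p_-=\min(p,q)$ and $p_+=\max(p,q)$. Put
$$\nu=\frac{p_+-p_-}{1-p_-}\le p_+\le\frac12 .$$
Let $B$ be a bipartite graph with sides $V_1,V_2$ and at most $n-k/2$ nodes. Add a set $V_3$ of new nodes to reach $n$ nodes. Keep the edges of $B$, and add further edges independently:

- with probability $p$ inside each of $V_1,V_2,V_3$;
- with probability $q$ between $V_3$ and $V_1\cup V_2$;
- with probability $p_-$ between $V_1$ and $V_2$.

Run the classifier on this graph, and read "same" as $p$ and "different" as $q$. For $e\in V_1\times V_2$, set $\hat\xi_e=1$ if the answer is $p_+$, and $\hat\xi_e=0$ otherwise.

**Lemma C.1.** *Let the classifier be accurate. Fix $\xi\in\{0,1\}$ and sets $U_1\subseteq V_1$, $U_2\subseteq V_2$ of at least $k/2$ nodes each. Suppose that the entries of a random graph $B$ on $U_1\times U_2$ are independent Bernoulli$(\xi\nu)$ variables. Then $\mathbb P(\hat\xi_e\ne\xi)\le1/8$ for an independent uniform pair $e\in U_1\times U_2$.*

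*Proof.* In the completed graph, the pairs of $U_1\times U_2$ are independent edges. Their probability is $p_-$ if $\xi=0$, and $p_+$ if $\xi=1$.

If this probability is $q$, choose $k/2$ random nodes from each $U_i$ as the two communities. If it is $p$, choose $k/4$ random nodes from each $U_i$ to form one community, and $k/2$ nodes of $V_3$ to form the other.

In both cases the chosen nodes induce an exact balanced sample of the model. At least one eighth of their pairs lie in $U_1\times U_2$, and on these pairs the correct answer gives $\hat\xi_e=\xi$. The expected error on them is thus at most $8/64$. Averaging over the chosen nodes proves the claim. ∎

### C.2 The Reduction

Keep each edge of the input with probability $\nu/\theta$, and call the result $H$. It has law $\mathrm{PIS}(h,s,\nu)$. Let $T=\lceil24\log h\rceil$ and $b=\lfloor n/(3k)\rfloor$. The assumptions give $n\ge3k$, so $b\ge n/(6k)$.

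**Testing a pair $\{u,v\}$.** Choose $2T$ disjoint random subsets of $[h]\setminus\{u,v\}$, each of size $k-1$. Group them into $T$ pairs of sets, one for each trial. A trial has three steps.

1. Add $u$ to the first set and $v$ to the second, and order each set at random.
2. Replace every node by $b$ twins. Form $B$ by joining twins on opposite sides exactly when their originals are adjacent in $H$. This graph has $2kb\le n-k/2$ nodes.
3. Record $\hat\xi_e$, where $e$ consists of a random twin of $u$ and a random twin of $v$.

Accept $\{u,v\}$ if it is not an edge of $H$ and more than half of the trials record $0$.

**The sets are typical.** In one random subset, the number of nodes of $\Sigma$ is hypergeometric, with mean between $ks/(4h)$ and $k/4$. We have $ks/h\ge C\log h$, so Chernoff's bound applies. With probability at least $1-1/h$, every side in every trial contains at least $ks/(8h)\ge k/(2b)$ nodes of $\Sigma$ and at least $k/2$ other nodes. Condition on $\Sigma$ and on subsets with this property.

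**One trial.** Condition also on which positions in the two orderings hold nodes of $\Sigma$. The law of $B$ depends only on this pattern. The positions of $u$ and $v$ are therefore independent of $B$, and each is uniform among the positions of its type.

Suppose $u,v\in\Sigma$. The twins of the nodes of $\Sigma$ give at least $k/2$ nodes on each side, with no edge of $B$ between them. By Lemma C.1, the trial records $1$ with probability at most $1/8$.

Suppose $u,v\notin\Sigma$. Choose one random twin of each node outside $\Sigma$. Between the chosen twins, $B$ has independent Bernoulli$(\nu)$ entries. Apply Lemma C.1 and average over the choice of twins. The trial records $0$ with probability at most $1/8$. Given that $\{u,v\}$ is not an edge of $H$, this probability is at most $1/4$, since $\nu\le1/2$.

**Amplification.** Different trials read disjoint pairs of $H$, apart from $\{u,v\}$. They are thus independent given $\Sigma$, the subsets and $H_{uv}$. In both cases above, Hoeffding's inequality bounds the probability of a wrong decision by $e^{-T/8}\le h^{-3}$.

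Altogether, with probability at least $1-2/h$, every pair inside $\Sigma$ is accepted and every pair disjoint from $\Sigma$ is rejected.

**Decoding.** Find a set $\hat\Sigma$ containing at least one node of every accepted pair and at most one node of every rejected pair. This is a 2-SAT instance, and $\Sigma$ is a solution. Two nodes of $\Sigma\setminus\hat\Sigma$ would violate the first requirement, and two nodes of $\hat\Sigma\setminus\Sigma$ would violate the second. ∎

## D PROOFS FOR SECTION 3.4

### D.1 Proposition 3.5(a)

Let $\mathcal N$ consist of the matrices of $\mathcal B_K$ with entries in $\{0,\rho/n,\dots,\rho\}$. Put $\kappa=C\rho K\lambda$. Call a pair $(F',Q')$, with $|F'|=k$ and $Q'\in\mathcal N$, *plausible* if
$$\left|\langle(A-Q')_I,(Q'-Q'')_I\rangle\right|\le\tfrac14\|(Q'-Q'')_I\|_{\rm HS}^2+\kappa|I|$$
for all $I\subseteq F'$ and all $Q''\in\mathcal N$.

**The truth is plausible.** Let $Q^*\in\mathcal N$ be obtained by rounding $Q$. For $G=(Q^*-Q'')_I$, Bernstein's inequality gives, with probability at least $1-2e^{-t}$,
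$$\left|\langle(A^0-\mathbb EA^0)_I,G\rangle\right|\le\tfrac18\|G\|_{\rm HS}^2+C\rho t .$$
For $|I|=s$, there are at most $n^sK^s(n+1)^{Ks}\le e^{3Ks\lambda}$ choices of $(I,Q''_I)$. Take $t=5Ks\lambda$ and a union bound. We also have $\|(\mathbb EA^0-Q^*)_I\|^2_{\rm HS}\le2s\rho^2$, and hence
$$\left|\langle(\mathbb EA^0-Q^*)_I,G\rangle\right|\le\tfrac18\|G\|_{\rm HS}^2+4s\rho^2 .$$
Thus $(F,Q^*)$ is plausible with probability at least $1-1/n$.

**Aggregation.** Adding the defining inequalities of two plausible pairs gives
$$\|(Q'-Q'')_I\|^2_{\rm HS}\le4\kappa|I|\qquad\text{for all }I\subseteq F'\cap F''. \tag{5}$$
Associate with each plausible pair the triple $X_e=\mathbf 1_{e\in F'\times F'}$, $Y_e=X_eQ'_e$, $S_e=X_e(Q'_e)^2$. Let $\mathcal C$ be the convex hull of these triples. Return a minimizer in Lemma A.2, or $0$ if $\mathcal C$ is empty.

A point of $\mathcal C$ comes from a random plausible pair. Put $c_i=\mathbb P(i\in F')$, so that $\sum_ic_i=k$, and discard the nodes with $c_i=0$. Let $U_t=\{i:c_i<1/t\}$. Apply (5) to two independent copies, with $I=F'\cap F''\cap U_t$, and take expectations:
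$$\sum_{i,j\in U_t}X_{ij}v_{ij}\le2\kappa\sum_{i\in U_t}c_i^2 .$$
Integrating over $t>0$ gives $\sum_{ij}X_{ij}v_{ij}/\max(c_i,c_j)\le2\kappa k$. Moreover, $\sum_{ij}\max(c_i,c_j)\le2nk$. By the Cauchy–Schwarz inequality,
$$\sum_ev_e\le\rho\sum_e\sqrt{X_ev_e}\le2\rho k\sqrt{n\kappa}.$$
Dividing by $k^2\rho^2$ proves (a). The rounding error and the failure probability are absorbed in the constant. ∎

### D.2 A Graph with Two Explanations

Fix $0<\nu\le1/2$ and integers $s,t,T\ge1$ with $s\nu\le1/2$. Let $\pi=\mathrm{Bernoulli}(\nu)^{\otimes s}$. Since $\pi(0)\ge1/2$, the measure $2\pi-\delta_0$ is a probability law.

We build a bipartite graph $B$. One side is a set $V_2$. The other side, $V_1$, consists of cells of $s$ nodes, indexed by $(l,a,b)\in[t]\times[T]\times[T]$. We call the union of the cells with a given $a$ a *row*, and the union of those with a given $b$ a *column*.

Draw independent fair bits $\xi_{laj}$ and $\xi'_{lbj}$ for $j\in V_2$. Given the bits, draw the vectors of edges between cells and nodes of $V_2$ independently. The vector between cell $(l,a,b)$ and node $j$ has law $2\pi-\delta_0$ if $\xi_{laj}=\xi'_{lbj}=1$, and is zero otherwise. For a pair $e\in V_1\times V_2$, write $\xi_e$ and $\xi'_e$ for its two bits.

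Fix a row and condition on its bits $\xi$. Its edge vectors use distinct bits $\xi'$, so they are independent. When $\xi_{laj}=1$, the corresponding vector has law $\frac12\delta_0+\frac12(2\pi-\delta_0)=\pi$. Therefore the entries of $B$ in this row are independent Bernoulli$(\nu\xi_e)$ variables.

In the same way, given the bits $\xi'$ of a column, its entries are independent Bernoulli$(\nu\xi'_e)$ variables.

### D.3 Proposition 3.5(b)

Take $\nu$ as in Section C.1, and set
$$t=1,\qquad s=\min\{\lfloor1/(2\nu)\rfloor,\,k/2\},\qquad T=\lceil k/(2s)\rceil,\qquad |V_2|=2k .$$
Each row and each column has at least $k/2$ nodes. Also $|V_1|\le k^2/s\le(4d+2)k$, so $B$ has at most $n-k/2$ nodes.

The bits of a row split $V_2$ into two parts. Both parts have at least $k/2$ nodes, except with probability $2e^{-k/4}$. Suppose the classifier is accurate, and apply Lemma C.1 to the row and each part. For a uniform $e\in V_1\times V_2$, this gives
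$$\mathbb P(\hat\xi_e\ne\xi_e)\le\tfrac18+2e^{-k/4}<\tfrac14 .$$
The columns give the same bound for $\xi'_e$. This contradicts $\mathbb P(\xi_e\ne\xi'_e)=1/2$. ∎

### D.4 Proposition 3.5(c)

Let $\nu=\rho/2$ and $m=n-k$. Choose $s\le\lfloor1/\rho\rfloor$ and $t\le\lfloor K/2\rfloor$ to maximize $u=st$ subject to $u\le k/2$. Increasing either factor by one at most doubles $u$, so $u\ge c\min\{k,K/\rho\}$.

Let $T\ge1$ be the largest integer with $uT\le k/2$ and $uT(T-1)\le m$. By maximality,
$$uT\ge c\min\left\{k,\ K/\rho+\sqrt{Km/\rho}\right\}. \tag{6}$$
Take $|V_2|=k-uT\ge k/2$. Let $A$ be the graph $B$ together with enough isolated nodes to reach $n$ nodes.

A row together with $V_2$ is a valid set of $k$ inliers. Its probability matrix equals $\nu\xi_e$ between the row and $V_2$, and zero elsewhere. This matrix has rank at most $2t\le K$, and belongs to $\mathcal B_3$ when $t=1$. The same holds for a column, with $\xi'$ in place of $\xi$.

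Every $e\in V_1\times V_2$ belongs to one row and one column. For any estimator,
$$\mathbb E\left[(\hat Q_e-\nu\xi_e)^2+(\hat Q_e-\nu\xi'_e)^2\right]\ge\frac{\nu^2}2\,\mathbb E(\xi_e-\xi'_e)^2=\frac{\rho^2}{16}.$$
There are at least $uT^2k/2$ such pairs and $2T$ candidate inlier sets. For one of these sets, the error averaged over its bits is at least $uT/(64k)$. Some value of the bits attains this bound, and (6) completes the proof. ∎

### D.5 Corollary 3.6

Here $d\asymp k^\alpha$ and $n$ is polynomial in $k$. The positive statements follow from Theorem 3.1, Proposition 3.5(a) and inequality (1). Part 3 follows from Proposition 3.5(b).

For the hardness statement in part 2, choose $\sigma$ with
$$1-\alpha\beta<\sigma<1-\alpha/2 .$$
Given a large $h$, let $k$ be the largest multiple of $4$ with $Ck\log h\le h$. Put $\theta=k^{\alpha-1}/2$ and $s=\lceil h^\sigma\rceil$. Then $k/n=h^{-\alpha\beta+o(1)}$ and $\sigma>0$, so the assumptions of Theorem 3.3 hold. An accurate polynomial-time classifier would therefore produce the set $\hat\Sigma$ in polynomial time.

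Since $\beta<1$, the quantity $s\theta=h^{\sigma+\alpha-1+o(1)}$ grows polynomially. With probability tending to one, every node outside $\Sigma$ thus has at least three neighbors in $\Sigma$ in the input graph. In that case, $\Sigma$ is exactly the set of nodes with at most one neighbor in $\hat\Sigma$. This contradicts Conjecture 3.4. When $\alpha=1$ we have $\theta=1/2$, which is the planted clique case.

Finally, inequality (1) transfers both negative statements from classification to estimation. ∎
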